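# Separability of analytic postnonlinear additive mixtures of three or more bounded sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postnonlinear blind source separation (BSS) allows an unknown distortion in each sensor, but requires linear mixing before the sensors. We remove the linear stage and study mixtures $X_i=f_i\big(\sum_j g_{ij}(S_j)\big)$, in which every path from a source to a sensor has its own unknown nonlinearity. We assume that the support of the sources is a box, that all functions are analytic with non-vanishing derivative, and that the inner map is regular, which in the square case means that its Jacobian is invertible. For at least three sources and three sensors we prove that the support of the observations determines the number of sources and all $f_i$ and $g_{ij}$, up to the obvious indeterminacies. The only possible exceptions are ordinary postnonlinear mixtures whose columns all agree up to scale and signs of the entries. The sources need not be independent or have a density. They may outnumber the sensors; if they do not, they are recovered as well. The statement fails for two sources and for two sensors.

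## 1 Introduction

Blind source separation (BSS) asks for the signals behind an observed mixture when the mixing system is unknown. Independence of the sources settles this for linear mixtures with at most one Gaussian source [5], but not for general nonlinear ones [8]. A basic question is therefore how much nonlinearity a separable model can contain.

The classical answer is the postnonlinear model $X=f(AS)$ of Taleb and Jutten [13]; see also [1], and [11] for dependent sources with more sensors than sources. For bounded sources, Babaie-Zadeh, Jutten and Nayebi [2] proposed to find $f$ from the border of the support. Theis and Gruber [14] developed this for analytic $f$ and found that absolutely degenerate matrices obstruct it. Both arguments need $AS$ to fill a parallelepiped, so that any bending of the border is due to the sensors.

We show that the border suffices even when it is already bent, in an unknown way, before it reaches the sensors. We replace each coefficient $a_{ij}$ by an unknown function:
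$$X_i=f_i\Big(\sum_{j=1}^n g_{ij}(S_j)\Big),\qquad i=1,\dots,m. \tag{1}$$
Such mixtures occur in arrays of ion-selective electrodes when the ions have different valences [7].

The closest result for (1) that we know concerns additive decoders [9]. It allows more general source supports, but it requires known $f_i$ and a rank condition that forces $m\ge 2n$. Uniqueness theorems for Kolmogorov–Arnold networks [10, 15] treat the same expressions when the inputs are observed. Other separability results restrict the Jacobian, for instance to be conformal [4], or require kinks in the source densities [12]. As in [6] for linear mixtures, we use only that the sources fill a box.

Section 2 describes the faces of the support. Section 3 proves separability for regular analytic mixtures with monotone paths and $m,n\ge3$, outside one explicit family. Section 4 gives counterexamples beyond this range.

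## 2 Basics

Products, quotients, powers and absolute values of vectors in $\mathbb R^m$ are taken entry by entry, and $\mathbf 1=(1,\dots,1)$. We write $\langle u,w\rangle$ for the linear span and $u^\top w$ for the scalar product. A function on a compact set is $\mathcal C^k$ or analytic if it has such an extension to a neighbourhood.

**Definition 1.** *A map $G:[0,1]^n\to\mathbb R^m$ is* additive *if $G(s)=\sum_j g_j(s_j)$ with $\mathcal C^1$-curves $g_j=(g_{1j},\dots,g_{mj})$. It is* regular *if any $\min(m,n)$ columns of its Jacobian $DG(s)$ are linearly independent for every $s$ and, in the case $n<m$, if $G$ is also injective.*

We have
$$G(s')-G(s)=\bar A\,(s'-s), \tag{2}$$
where the column $\bar a_j$ is the mean of $g_j'$ between $s_j$ and $s_j'$. Let $G$ be regular and $n\ge m$. The $m\times m$ minors of $DG$ have constant signs, and by multilinearity those of $\bar A$ have the same signs. In particular $G$ is injective for $n=m$.

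For $\epsilon\in\{-,0,+\}^n$ let $C_\epsilon$ be the closed face of the cube on which $s_j=0$ if $\epsilon_j=-$ and $s_j=1$ if $\epsilon_j=+$. We use a standard fact [3, Section 2.2 and Chapter 3]. For an $m\times n$ matrix $A$ of rank $m$, the set of sign vectors $(\operatorname{sign}u^\top a_j)_j$ with $u\ne0$ depends only on the signs of the $m\times m$ minors. The corresponding sets $AC_\epsilon$ are the proper faces of the convex polytope $A[0,1]^n$.

**Definition 2.** *Let $G$ be regular and $P=G([0,1]^n)$. If $n\le m$, every face of the cube is called* visible. *If $n>m$, the face $C_\epsilon$ is visible if $\epsilon$ is one of the above sign vectors for $A=DG(s)$; this does not depend on $s$. The images under $G$ of the visible faces of dimension $0$, $1$ and $2$ are the* corners, edges *and* 2-faces *of $P$.*

For $n>m$, a visible face has at most $m-1$ free coordinates, and their columns are independent. Perturbing $u$ then shows that its subfaces are visible too.

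**Lemma 3.** *Let $m\ge3$, and let $G,\tilde G$ be regular additive maps into $\mathbb R^m$ with images $P,\tilde P$. Then $G$ is injective on the union of the visible faces. Any $\mathcal C^1$-diffeomorphism between neighbourhoods of $P$ and $\tilde P$ that maps $P$ onto $\tilde P$ maps corners, edges and 2-faces onto corners, edges and 2-faces.*

*Proof.* Let $T_x$ be the tangent cone of $P$ at $x$, that is, the set of limits of $t_k(x_k-x)$ with $t_k\ge0$ and $P\ni x_k\to x$. Let $d(x)$ be the largest dimension of a linear subspace in $T_x$. Diffeomorphisms preserve $d$. Write $Z_s$ for the tangent cone of the cube at $s$. We always have $DG(s)Z_s\subset T_{G(s)}$.

We claim that if $s$ is in the relative interior of a visible face $C_\epsilon$, then $s$ is the only preimage of $G(s)$ and $d(G(s))=\dim C_\epsilon$. For $n\le m$ this holds because $G$ is an embedding.

Let $n>m$. Take $\bar A$ as in (2) and $u$ with $\operatorname{sign}u^\top\bar a_j=\epsilon_j$. Suppose that $w\in Z_s$ and $\bar Aw=0$. All terms of $\sum_jw_j\,u^\top\bar a_j=0$ are nonpositive, so $w_j=0$ whenever $\epsilon_j\neq0$. The other columns are independent, hence $w=0$.

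Taking $w=s'-s$ shows that the preimage is unique. Taking $s'=s$ shows that $DG(s)$ annihilates no nonzero vector of $Z_s$. By compactness these two facts give $T_{G(s)}=DG(s)Z_s$. The largest subspace in this cone is spanned by the columns with $\epsilon_j=0$, which proves the claim.

Still for $n>m$, suppose that $DG(s)Z_s\ne\mathbb R^m$. Then some $u\ne0$ is nonpositive on this cone, and its sign vector defines a visible face containing $s$. So $d(G(s))=m$ if $s$ lies in no visible face.

It follows that for $k\le 2$ the $k$-dimensional faces of $P$ are the closures of the connected components of $\{d=k\}$. The same holds for $\tilde P$. □

A corner is called *trihedral* if three edges through it can be chosen such that any two of them lie in a common 2-face.

**Lemma 4.** *Let $G$ be regular. Then each curve $g_j([0,1])$ has a translate that is an edge, and the corners and edges form a connected graph. If $m,n\ge3$, then moreover:*

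1. *every edge lies in at least two 2-faces;*
2. *the tangent planes of the 2-faces through a corner intersect in $\{0\}$;*
3. *there is a trihedral corner.*

*Proof.* The faces of $P$ have the same incidences as those of the convex polytope $DG(s)[0,1]^n$, which has dimension $\min(m,n)$. At a corner $G(s)$ they also have the same tangent planes. This gives everything except the last assertion.

If $n=3$ or $m\ge4$, any corner of a visible three-dimensional face is trihedral. If $m=3<n$, all 2-faces are quadrilaterals. By Euler's formula a polytope of this kind with $N$ corners has $2N-4$ edges, so some corner has degree three. □

**Definition 5.** *A random vector $S$ is* fully bounded *if the support of its law is a product of nondegenerate compact intervals.*

Unlike [14], we require neither independence nor a density. We normalize the intervals to $[0,1]$.

## 3 Separability of postnonlinear additive BSS

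**Definition 6.** *A* distortion *of $P\subset\mathbb R^m$ is a map $f(x)=(f_1(x_1),\dots,f_m(x_m))$ in which each $f_i$ is $\mathcal C^1$ with $f_i'\ne0$ on the projection of $P$ to the $i$-th axis. We write $f'(x)$ for the vector $(f_i'(x_i))_i$, and likewise $f''(x)$.*

A *postnonlinear additive mixture* is a random vector
$$X=f(G(S)),$$
where $S$ is fully bounded, $G$ is additive and regular, and $f$ is a distortion of $P=G([0,1]^n)$. Its support is $f(P)$. We call the mixture analytic, or $\mathcal C^2$, if $f$ and $G$ are.

Some indeterminacies are obvious. The sources can be permuted and reparametrized one by one, and a scaling and a translation can be moved between $f$ and $G$. We therefore call two systems $(f,G)$ and $(\tilde f,\tilde G)$ *equivalent* if they have the same number of sources and
$$\tilde f(Lx+e)=f(x)\quad(x\in P),\qquad \tilde g_{\pi(j)}\circ\varphi_j=Lg_j+e_j .$$
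Here $L$ is an invertible diagonal matrix, $\pi$ is a permutation, the $\varphi_j$ are diffeomorphisms of $[0,1]$, and the $e_j$ are constant vectors with sum $e$.

**Definition 7.** *$G$ is* fully mixing *if no entry of $DG(s)$ vanishes for any $s$. It is* totally degenerate *if there are vectors with $|a_1|=\dots=|a_n|$ (entry by entry) such that each $g_j([0,1])$ is a straight segment parallel to $a_j$.*

A totally degenerate mixture is thus an ordinary postnonlinear mixture in which *every* pair of columns is absolutely degenerate in the sense of [14]. Such mixtures can have further indeterminacies, as a three-dimensional version of the example in [14] shows. Let
$$G(s)=(-s_1+s_2+s_3,\ s_1-s_2+s_3,\ s_1+s_2-s_3),$$
so that $P=\{x: 0\le x_i+x_k\le2\text{ for } i\ne k\}$. The function $\eta(x)=x+\frac1{2\pi}\sin\pi x$ is increasing and commutes with $x\mapsto-x$ and $x\mapsto2-x$. Hence the nonlinear distortion $\eta\times\eta\times\eta$ maps $P$ onto itself.

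Our main result says that no other fully mixing analytic system with $m,n\ge3$ is ambiguous.

**Theorem 8 (Separability of bounded postnonlinear additive BSS).** *Let $X=f(G(S))$ be an analytic postnonlinear additive mixture with $n\ge3$ sources and $m\ge3$ sensors, where $G$ is fully mixing and not totally degenerate. Let $\tilde X=\tilde f(\tilde G(\tilde S))$ be any analytic postnonlinear additive mixture, with any number of sources. If $\operatorname{supp}X=\operatorname{supp}\tilde X$, then $(f,G)$ and $(\tilde f,\tilde G)$ are equivalent. In particular, if $n\le m$, then*
$$\big(\tilde G^{-1}\circ\tilde f^{-1}(X)\big)_{\pi(j)}=\varphi_j(S_j),\qquad j=1,\dots,n .$$

If all $g_{ij}'$ are positive, a regular $G$ cannot be totally degenerate, so there is no exception. An example is the electrode model $X_i=e_i+d_i\log\sum_ja_{ij}S_j^{z_i/z_j}$ of [7], with $a_{ij}>0$ and activities filling a box in $(0,\infty)^n$. It is separable for $m=n\ge3$ whenever its Jacobian is invertible on that box.

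Under a condition at one corner, either analyticity or monotonicity of the paths can be dropped.

**Theorem 9.** *Let $X$ and $\tilde X$ be postnonlinear additive mixtures with the same support, where $X$ has $m,n\ge3$. Assume that the three edge tangents $a_1,a_2,a_3$ at some trihedral corner of $P$ have no zero entries, and that $1/a_1,1/a_2,1/a_3$ are linearly independent. Then the two systems are equivalent in each of the following cases:*

1. *both mixtures are $\mathcal C^2$, $G$ is fully mixing, and $g_j'(s)/g_k'(t)$ has at least three distinct entries for all $j\ne k$ and all $s,t$;*
2. *both mixtures are analytic, and $|a_1|,|a_2|,|a_3|$ are not all proportional.*

In both theorems $h=\tilde f^{-1}\circ f$ is a distortion with $h(P)=\tilde P$, and the main task is to show that it is affine. For the following four lemmas we assume that $m,n\ge3$, that $G$ and $\tilde G$ are regular, that $G$ is fully mixing, and that $G$ and $h$ are $\mathcal C^2$. We put
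$$c(x)=-h''(x)/h'(x).$$

**Lemma 10.** *If $G$ and $h$ are analytic, then $c(v)=0$ at every trihedral corner $v$.*

**Lemma 11.** *If $G$ and $h$ are analytic and $c(v)=0$ at some corner $v$, then $h$ is affine or $G$ is totally degenerate.*

Lemma 10 cannot be proved from a neighbourhood of the corner alone. Let $A$ be the Cauchy matrix $a_{ij}=1/(p_i+\theta_j)$ with distinct positive $p_i$ and distinct positive $\theta_j$. The partial fraction identity behind the classical confocal coordinates gives
$$\prod_j(1+a_{ij}t_j)=1+\sum_ja_{ij}s_j,\qquad s_j=t_j\prod_{k\ne j}\Big(1+\frac{t_k}{\theta_k-\theta_j}\Big).$$
Near $0$, the map $t\mapsto s$ preserves the positive orthant. So $h_i(x)=\log(1+x)$ maps a corner of $A[0,1]^n$ onto a corner of the additive map $\sum_j\log(1+a_{ij}t_j)$, although $c(0)\ne0$. We will follow $h$ along entire edges and show that local solutions with $c(v)\neq0$ cannot fit the neighbouring corners.

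Fix a corner $v$, an edge through it, and a 2-face containing this edge. Write them as $v+\gamma(s)$ and $v+\gamma(s)+\delta(t)$, with $s,t\in[0,1]$ and $\gamma(0)=\delta(0)=0$. Define the vectors
$$\lambda(s)=\frac{h'(v)}{h'(v+\gamma(s))},\qquad r(s)=\frac1{\gamma'(s)},\qquad q=\frac1{\delta'(0)},\qquad K=\frac{\delta''(0)}{\delta'(0)^2}=-\Big(\frac1{\delta'}\Big)'(0).$$

**Lemma 12 (Edge equations).** *There are scalar $\mathcal C^1$-functions $\alpha>0$ and $\beta$ on $[0,1]$, with $\alpha(0)=1$ and $\beta(0)=\beta(1)=0$, such that*
$$\lambda r=\alpha r+\beta q, \tag{3}$$
$$\alpha'\,\frac{r^2}{q}\equiv\big((\alpha-1)K+c(v)\big)\frac rq+\beta\Big(r'-\frac{K-c(v)}{\alpha}\Big)\quad \bmod\ \langle q,r\rangle. \tag{4}$$
*Moreover $c(v)\in\langle q,r(0)\rangle$.*

By (3), $\lambda(1)=\rho\mathbf 1$ with $\rho=\alpha(1)$. The number $\rho$ therefore depends on the edge and on $v$, but not on the 2-face.

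We call the edge *balanced* if $\lambda(s)\in\langle\mathbf 1\rangle$ for all $s$, that is, if $h'$ has constant direction along it. Since $\lambda'=\lambda\,c(v+\gamma)\,\gamma'$, a balanced edge satisfies
$$c(v+\gamma(s))\in\langle r(s)\rangle\quad\text{for all } s. \tag{5}$$

Now take two 2-faces along the same edge, with data $q_k,K_k,\alpha_k,\beta_k$ for $k=1,2$. Regularity implies that $V=\langle q_1,q_2\rangle$ is a plane. Let $[\cdot,\cdot]$ be a nonzero alternating bilinear form on $V$.

**Lemma 13.**

1. *If $\lambda(s)\notin\langle\mathbf 1\rangle$, then $r(s)\in V$.*
2. *If $c(v)=0$, and $r(s)/q_k$ has at least three distinct entries for all $s$ and $k=1,2$, then $\lambda(s)=\mathbf 1$ for all $s$.*
3. *Let $G$ and $h$ be analytic and let the edge be unbalanced. Then $r(s)\in V$ for all $s$, and $c(v)\in V\setminus\{0\}$. For each $k$ with $K_k\in V$,*
$$\operatorname{sign}(\rho-1)=\operatorname{sign}\frac{[c(v),q_k]}{[r(0),q_k]}. \tag{6}$$

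*Proof of lemma 12.* By lemma 3, the image of the 2-face is a 2-face of $\tilde P$. It is therefore the sum of its two edges through $h(v)$, and these are parametrized by $h(v+\gamma)$ and $h(v+\delta)$. Hence
$$h\big(v+\gamma(s)+\delta(t)\big)=h\big(v+\gamma(\sigma)\big)+h\big(v+\delta(\tau)\big)-h(v), \tag{7}$$
where $(\sigma,\tau)\mapsto(s,t)$ is a $\mathcal C^2$-diffeomorphism of the unit square. It is the identity on the sides $\sigma=0$ and $\tau=0$, and it maps the side $\sigma=1$ to the side $s=1$.

Let $\alpha=\partial_\tau t$ and $\beta=\partial_\tau s$ along $\tau=0$, where $s=\sigma$. These functions have the stated boundary values. Also $\alpha>0$, because $\alpha$ is the Jacobian determinant there.

Write $b=\delta'(0)$ and $x=v+\gamma(s)$. Differentiate (7) in $\tau$ at $\tau=0$ and divide by $h'(x)$. This gives
$$\lambda b=\alpha b+\beta\gamma', \tag{8}$$
which is (3) after division by $b\gamma'$. Differentiating (7) twice gives in the same way
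$$-c(x)(\lambda b)^2+\beta^2\gamma''+\alpha^2Kb^2\equiv\lambda\,(K-c(v))\,b^2\quad\bmod\ \langle\gamma',b\rangle. \tag{9}$$
The derivative of (8) in $s$ is
$$\lambda\,c(x)\,\gamma'b=\alpha'b+\beta'\gamma'+\beta\gamma''.$$
At $s=0$ it says that $c(v)=\alpha'(0)r(0)+\beta'(0)q$. Multiplying it by $\lambda b/\gamma'=\alpha b/\gamma'+\beta\mathbf 1$ gives
$$c(x)(\lambda b)^2\equiv\alpha\alpha'\frac{b^2}{\gamma'}+\alpha\beta\frac{b\gamma''}{\gamma'}+\beta^2\gamma''\quad\bmod\ \langle\gamma',b\rangle.$$
Inserting this and (8) into (9), we obtain
$$\alpha\alpha'\frac{b^2}{\gamma'}+\alpha\beta\frac{b\gamma''}{\gamma'}\equiv\alpha^2Kb^2-(\alpha b+\beta\gamma')(K-c(v))\,b\quad\bmod\ \langle\gamma',b\rangle.$$
Division by $\alpha b\gamma'$ yields (4). □

*Proof of lemma 13.* Subtracting the two instances of (3) gives
$$(\alpha_1-\alpha_2)\,r=\beta_2q_2-\beta_1q_1. \tag{10}$$

1. If $r(s)\notin V$, then (10) forces $\alpha_1=\alpha_2$ and $\beta_1=\beta_2=0$ at $s$. So $\lambda(s)\in\langle\mathbf 1\rangle$.

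2. The vectors $\mathbf 1,z,z^2$ are independent exactly when $z$ has at least three distinct entries. Thus $r^2/q_k\notin\langle q_k,r\rangle$, and by compactness its distance from this plane is bounded below. With $c(v)=0$, equation (4) gives $|\alpha_k'|\le C(|\alpha_k-1|+|\beta_k|)$ for a constant $C$. Equation (10) gives $|\beta_k|\le C|\alpha_1-\alpha_2|$. Since $\alpha_k(0)=1$, Gronwall's inequality shows that $\alpha_k=1$ and $\beta_k=0$ throughout.

3. By part 1, $r(s)\in V$ on an interval, and by analyticity for all $s$. Hence $r'(s)\in V$ as well. By regularity $r(s)$ is never parallel to $q_k$, so $\langle q_k,r(s)\rangle=V$. In particular $c(v)\in V$.

   Suppose that $z=r(s)/q_1$ had at most two distinct entries. Since $q_2/q_1\in\langle\mathbf 1,z\rangle$, the vectors $\mathbf 1$, $q_1/r(s)$ and $q_1/q_2$ would all be constant on the level sets of $z$, and so be dependent. Then the three tangents $1/q_1$, $\gamma'(s)$ and $1/q_2$ would be dependent, contrary to regularity. The same argument applies to $r(s)/q_2$. So $r^2/q_k\notin V$, and part 2 shows that $c(v)\ne0$.

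   Expanding $w\in V$ in the basis $r,q_k$ gives
   $$w\,\frac r{q_k}\equiv\frac{[w,q_k]}{[r,q_k]}\,\frac{r^2}{q_k}\quad\bmod V.$$
   If $K_k\in V$, the last term of (4) lies in $V$, and (4) becomes the scalar equation
   $$\alpha_k'=\frac{[K_k,q_k]}{[r,q_k]}(\alpha_k-1)+\frac{[c(v),q_k]}{[r,q_k]}.$$
   This is a linear equation for $\alpha_k-1$ with initial value $0$. Its inhomogeneous term has constant sign, possibly zero, because $[r,q_k]$ never vanishes. By variation of constants, $\alpha_k(1)-1=\rho-1$ has the same sign. □

*Proof of lemma 11.* Assume that $h$ is not affine, and let $v$ be any corner with $c(v)=0$. By lemma 13(3), all edges $v+\gamma_j$ through $v$ are balanced. Put $a_j=\gamma_j'(0)$ and translate so that $v=0$.

*Step 1: the $|a_j|$ are proportional.* Let $\Lambda(x)=h'(0)/h'(x)$. Then $\Lambda(\gamma_j(s))=\alpha_j(s)\mathbf 1$ with scalar functions $\alpha_j$. If some $\alpha_j$ were constant near $0$, each $h_i'$ would be constant on an interval, and $h$ would be affine by analyticity. Hence all $\Lambda_i-1$ vanish at $0$ to the same finite order $k$. So $\Lambda(x)=\mathbf 1+px^k+\dots$, where $p$ has no zero entry. Comparing leading terms gives $pa_j^k\in\langle\mathbf 1\rangle$ for each $j$, and the claim follows. This is the curved analogue of the homogeneity argument of [2, 14].

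*Step 2: the edges through $v$ are straight.* Rescale the axes and the edge parameters so that all $a_j$ have entries $\pm1$. The $a_j$ are not parallel, so $k$ is even and $p=p_0\mathbf 1$.

Near $0$ write $\Lambda=\mathbf 1+p_0y^k$, where each $y_i=x_i+O(x_i^2)$ is an analytic function of $x_i$. Let $x=y+\frac12wy^2+\dots$ be the inverse map. Along an edge all $y_i^k$ agree, so near $0$ we can parametrize the edge by $y=a_js$. Then
$$\gamma_j(s)=a_js+\tfrac12ws^2+O(s^3),\qquad\alpha_j(s)=1+p_0s^k,$$
with the same vector $w$ for all $j$.

Let the edges $j$ and $l$ span a 2-face. The derivation of (4) is valid in any regular parametrization, and here $\beta=0$, $c(v)=0$, $q=a_l$ and $K=w$. Multiply (4) by $a_l\gamma_j'$ and divide by $p_0s^{k-1}$. For small $s$ we get
$$\frac{k}{\gamma_j'(s)}-sw=\mu(s)\gamma_j'(s)+\nu(s)a_l \tag{11}$$
with analytic scalar functions $\mu,\nu$. Setting $s=0$ gives $\mu(0)=k$. Differentiating at $0$ then gives $(2k+1)w\in\langle a_j,a_l\rangle$. This holds for every 2-face through $v$, so $w=0$ by lemma 4.

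Now (11) says that each entry of $z=a_l\gamma_j'(s)$ solves the quadratic equation $\mu z_i^2+\nu z_i=k$. So $z$ has at most two distinct entries. At $s=0$ we have $z=a_la_j$, in which both $+1$ and $-1$ occur. For small $s$ it follows that $z\in\langle\mathbf 1,a_la_j\rangle$, that is, $\gamma_j'(s)\in\langle a_l,a_j\rangle$.

A second 2-face along the same edge gives $\gamma_j'(s)\in\langle a_{l'},a_j\rangle$. The vectors $a_j,a_l,a_{l'}$ are independent, so $\gamma_j'(s)\in\langle a_j\rangle$. By analyticity the whole edge is straight.

*Step 3: passage to the next corner.* Let $v'=v+\gamma_j(1)$, and let the edges $j$ and $l$ span a 2-face. The edge $v+\gamma_l$ is straight and balanced, so its image is straight. By (7), the image of the edge $v'+\gamma_l$ is a translate of this image. Hence $h'(v'+\gamma_l(t))\,a_l$ has constant direction, and $v'+\gamma_l$ is balanced too.

Thus two balanced edges meet at $v'$, and (5) gives $c(v')\in\langle1/a_j\rangle\cap\langle1/a_l\rangle=\{0\}$.

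The edge graph is connected, so steps 1 and 2 apply at every corner. Every curve $g_j$ occurs as an edge, and therefore $G$ is totally degenerate. □

*Proof of lemma 10.* Let $v+\gamma_j$, $j=1,2,3$, be the three edges. Put $r_j=1/\gamma_j'(0)$ and $K_j=-(1/\gamma_j')'(0)$, and let $\rho_j$ be the number $\rho$ of the $j$-th edge. Suppose that $c=c(v)\ne0$.

The $r_j$ are pairwise non-parallel, so by (5) at most one of the edges is balanced. Say that edges 1 and 2 are unbalanced. By lemma 13(3), the vectors $r_1,r_2,r_3$ and $c$ lie in one plane $V$. For every unbalanced edge $j$ we also have $1/\gamma_j'(s)\in V$ for all $s$, and hence $K_j\in V$. Equation (6) reads
$$\operatorname{sign}(\rho_j-1)=\operatorname{sign}\frac{[c,r_k]}{[r_j,r_k]}\qquad\text{if edge $j$ is unbalanced, } k\ne j \text{ and } K_k\in V. \tag{12}$$

*Case 1: edge 3 is unbalanced.* Then (12) holds for all six pairs $(j,k)$. If one $[c,r_k]$ vanished, (12) would make the other two vanish, and $c$ would be zero. So all signs in (12) are nonzero.

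Multiply (12) over the pairs $(1,2),(2,3),(3,1)$, and separately over $(2,1),(3,2),(1,3)$. Both products have the left side $\operatorname{sign}\prod_j(\rho_j-1)$. Their right sides have the same product of numerators, while each of the three denominators changes sign. This is a contradiction.

*Case 2: edge 3 is balanced.* Then $c\in\langle r_3\rangle$, so $[c,r_2]\neq0$. The pair $(1,2)$ in (12) gives
$$\rho_1\ne1 .$$
If $K_3$ were in $V$, the pair $(1,3)$ would give $\rho_1=1$. So $K_3\notin V$.

Let $v'=v+\gamma_1(1)$. We claim that the edge $v'+\gamma_3$ is balanced. Otherwise apply lemma 13(3) to it, taking the 2-face $v+\gamma_1+\gamma_3$ as one of the two faces. All vectors $1/\gamma_3'(t)$ then lie in one plane together with $1/\gamma_1'(1)$. This plane contains the independent vectors $r_3$ and $1/\gamma_1'(1)$ of $V$, so it equals $V$. Hence $K_3\in V$, which we have excluded.

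On the side $\sigma=1$ of this 2-face, equation (7) reads
$$h\big(v'+\gamma_3(t(\tau))\big)=h\big(v+\gamma_3(\tau)\big)+\text{const},\qquad t(0)=0,\quad t'(0)=\rho_1 .$$
Both edges are balanced and $h'(v')=h'(v)/\rho_1$, so $h'$ is a multiple of $h'(v)$ along both. Differentiation therefore shows that $\gamma_3'(t(\tau))$ is parallel to $\gamma_3'(\tau)$. Thus
$$\frac1{\gamma_3'(t(\tau))}=\frac{\kappa(\tau)}{\gamma_3'(\tau)}$$
with a scalar function $\kappa$ and $\kappa(0)=1$. Differentiating at $0$ gives $(\rho_1-1)K_3\in\langle r_3\rangle\subset V$. This contradicts $\rho_1\ne1$ and $K_3\notin V$. □

*Proof of theorem 8.* The supports are $f(P)$ and $\tilde f(\tilde P)$. They agree, and so do their projections to the axes. Hence $h=\tilde f^{-1}\circ f$ is an analytic distortion with $h(P)=\tilde P$.

By lemma 4 there is a trihedral corner, and by lemma 10 the vector $c$ vanishes there. Since $G$ is not totally degenerate, lemma 11 gives $h(x)=Lx+e$ with $L$ diagonal and invertible.

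Every edge of $P$ is a translate of exactly one curve $g_j([0,1])$, because different curves have no parallel tangents. Every curve occurs in this way. So the sources of $G$ correspond to the translation classes of edges of $P$, and the same holds for $\tilde G$.

By lemma 3, the affine map $h$ induces a bijection $\pi$ between these classes. The numbers of sources therefore agree. Moreover $\tilde g_{\pi(j)}$ and $Lg_j+e_j$ parametrize the same embedded arc for a suitable $e_j$, so they differ by a diffeomorphism $\varphi_j$ of $[0,1]$.

Summing over $j$ gives $\tilde P=LP+\sum_je_j$. Since also $\tilde P=LP+e$ and $P$ is compact, $\sum_je_j=e$. So the systems are equivalent, and $h(G(s))=\sum_j\tilde g_{\pi(j)}(\varphi_j(s_j))$. For $n\le m$ the map $\tilde G$ is injective, which gives the last assertion. □

*Proof of theorem 9.* The preceding proof shows that the systems are equivalent as soon as $h$ is affine; that part uses only regularity. Let $v$ be the given corner.

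1. By lemma 12, $c(v)$ lies in all three planes $\langle1/a_j,1/a_k\rangle$, so $c(v)=0$. By lemma 13(2), $h'$ is constant along every edge through $v$. Hence $c$ vanishes at the neighbouring corners, and by induction $h'$ is constant on the whole edge graph. Since $G$ is fully mixing, each coordinate attains its extreme values on $P$ at corners (take $u=\pm$ a unit coordinate vector in definition 2). The connected edge graph therefore has the same projections to the axes as $P$, and $h$ is affine.

2. Near $v$ the tangents of the three edges have no zero entries, so (3) and (10) hold there. Their reciprocals remain independent, so $\lambda(s)\in\langle\mathbf 1\rangle$ for small $s$ on each of the three edges. This is all that step 1 in the proof of lemma 11 uses. If $h$ were not affine, that step would make $|a_1|,|a_2|,|a_3|$ proportional. □

## 4 Limits of separability

The following examples show that neither $n\ge3$ nor $m\ge3$ can be dropped from theorem 8, and that the inner map cannot be allowed an arbitrary interaction of two sources.

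**Two sources, any number of sensors.** Let $A$ be any $m\times2$ matrix of rank two without zero entries. For small $\varepsilon\ne0$, the map
$$\Phi(\sigma,\tau)=\Big(\frac{\sigma+\varepsilon\tau}{1+\varepsilon\sigma\tau},\ \frac{\tau+\varepsilon\sigma}{1+\varepsilon\sigma\tau}\Big)$$
is $\mathcal C^1$-close to the identity and preserves each side of $[-1,1]^2$. So it is a diffeomorphism of this square. Put
$$\mu_i=a_{i1}+\varepsilon a_{i2},\qquad\nu_i=a_{i2}+\varepsilon a_{i1},\qquad h_i(x)=\int_0^x\frac{dy}{1-\varepsilon y^2/(\mu_i\nu_i)} .$$
The addition theorem for $\tanh$ or $\tan$ gives
$$h_i\big((A\Phi(\sigma,\tau))_i\big)=h_i\Big(\frac{\mu_i\sigma+\nu_i\tau}{1+\varepsilon\sigma\tau}\Big)=h_i(\mu_i\sigma)+h_i(\nu_i\tau).$$
Thus the nonlinear distortion $h$ maps $A[-1,1]^2$ onto the image of a regular additive map, whose sources $\sigma,\tau$ are mixtures of the original ones.

**Two sensors, any number of sources.** Let $n\ge2$, $g_j(t)=(t,jt)$ and $h_i(x)=x+\varepsilon\sin2\pi x$. Put $\tilde g_j=h\circ g_j$. For small $\varepsilon\neq0$, both $G$ and $\tilde G$ are regular and fully mixing.

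Since $h$ commutes with integer translations, $h\circ G=\tilde G$ on all edges of the cube. On each two-dimensional face of the cube, these maps are embeddings into the plane with the same boundary values. So they have the same image there.

These faces cover both $P$ and $\tilde P$. Indeed, by the implicit function theorem, the lexicographically largest point of a fibre has at most two coordinates in $(0,1)$. Hence $h(P)=\tilde P$, although $h$ is not affine.

**One interaction.** Let $S$ be uniform on the cube and let $G$ be any regular additive map. Let $\Phi$ act on $(s_1,s_2)$ by the flow of the Hamiltonian $\sin\pi s_1\sin\pi s_2$ for a short time, and fix the other coordinates. It is analytic, preserves the uniform law and mixes the first two sources; the use of such maps goes back to [8]. Then $G(\Phi(S))$ has the same law as $G(S)$, and
$$G\circ\Phi(s)=g_{\{1,2\}}(s_1,s_2)+\sum_{j\ge3}g_j(s_j)$$
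for an analytic function $g_{\{1,2\}}$. So one unrestricted term in two variables destroys separability, even for independent sources and with the whole law of $X$ known.

## 5 Conclusion

Border analysis does not need a linear mixing stage. For regular, fully mixing analytic systems with at least three fully bounded sources and three sensors, the support determines all $m(n+1)$ nonlinearities in (1) up to equivalence, unless the system is totally degenerate. Allowing curved paths thus creates no new exceptions: every ambiguous system in this class is an ordinary postnonlinear mixture with the degeneracy found in [14].

Three questions remain open here:

- For two sources or two sensors the support is insufficient, but independence might restore separability.
- We have not treated absent paths $g_{ij}\equiv0$, some of which [14] admits in the linear case.
- For $\mathcal C^2$-mixtures we have proved separability only under the additional conditions of theorem 9.
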